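\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}

\title{KL Contraction of Self-Consistent Stochastic Interpolants\\ via an Entropy Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models must often be learned from measurements that have passed through a noisy channel. The self-consistent stochastic interpolant (SCSI) of Modi, Han, Vanden-Eijnden and Bruna does this with nothing more than a simulator of the channel, and its main guarantee is linear convergence in KL divergence up to a learning error. In this work, we give a simpler proof of that guarantee, which consists of one calculus identity, applied twice, and the triangle inequality. The proof (i) uses neither Girsanov's theorem nor path measures, (ii) needs no separate estimates on velocities and scores, and (iii) keeps the contraction rate while replacing the $O(\epsilon^{-3})$ factor in the error term by $(1+\epsilon)^2/(2\epsilon)$, where $\epsilon$ is the diffusion coefficient. A Gaussian example shows that this dependence on $\epsilon$ is optimal.
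\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Many datasets in the sciences record the output of an instrument rather than the signal one wishes to model. If the signal has law $\pi$ and the instrument acts on laws through an operator $\K$, the data have law $\mu=\K\pi$, and learning $\pi$ means inverting $\K$. The SCSI scheme of Modi, Han, Vanden-Eijnden and Bruna~\cite{MHVB} proceeds by iteration. It corrupts samples from a current guess $\pi^{(k)}$, learns a diffusion that undoes this corruption, and runs that diffusion on the real data to obtain $\pi^{(k+1)}$. The main theorem of~\cite{MHVB}, entitled \emph{Contraction in KL}, states that $\KL{\pi}{\pi^{(k)}}$ decays geometrically to a floor set by the learning error.

The original proof treats the reverse diffusions by Girsanov's theorem and the forward ones by an entropy dissipation formula. To match the two, it expands a square that contains the learned fields. This leaves cross terms, in which the learning error multiplies the velocity and score discrepancies between $\pi^{(k)}$ and $\pi$. A second argument, through the dissipation formula and a quadratic inequality, is then needed to bound these discrepancies before the square can be reassembled.

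We avoid the expansion by following a single quantity, the $L^2$ distance to the reverse drift of the true model. For two evolving densities, an integration by parts gives
\[
\text{initial KL}+\frac{(\text{distance between forward drifts})^2}{4\epsilon}
=\text{final KL}+\frac{(\text{distance between reverse drifts})^2}{4\epsilon}.
\]
Applied to the training step, this \emph{entropy balance} turns the hypotheses of the theorem into a bound on the reverse drift. Applied to the sampling step, it turns a bound on the reverse drift back into a bound on KL. Between the two applications we are in a normed space, where the learning error is simply added.

\paragraph{Additional related works}
The balance itself is known. On path space it says that relative entropy is invariant under time reversal, an idea that goes back to F\"ollmer~\cite{Fol} and is standard for Schr\"odinger bridges~\cite{VTLL}. A derivation at the level of densities appears in~\cite[App.~D.2]{Win}. The underlying derivative formula and the resulting bound for samplers can be found in~\cite{BV,ABV}, and~\cite{BRS} proves such bounds under weak integrability conditions by means of cutoffs. We prove the version that we use.

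When the forward dynamics do not depend on the prior, the balance gives the classical descent inequality for expectation-maximization~\cite{CT,AKL}. This inequality is used in~\cite{LLY} for diffusion models under Gaussian noise, and in~\cite{HCD} for conditional diffusion models, with a linear rate under an identifiability condition. In SCSI the forward drift does depend on the prior, and we know of no earlier proof of its KL contraction other than that of~\cite{MHVB}. We keep from that proof the choice of evolutions to compare and the final recursion for $\sqrt{\mathrm{KL}}$. Our contribution is the direct route from the one to the other, and the constant that it yields.

\section{Preliminaries}

\subsection{Flows and Stochastic Interpolants}

Fix $\epsilon>0$. By a \emph{flow} with velocity $u$ we mean an $L^1$-continuous curve $(p_t)_{t\in[0,1]}$ of probability densities on $\R^d$ such that, on $(0,1)\times\R^d$, $p$ is positive and $C^1$, $u$ is continuous, and
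\begin{equation}\label{eq:continuity}
\partial_t p+\nabla\cdot(pu)=0,
\end{equation}
with the divergence taken in the weak sense. The \emph{forward} and \emph{reverse drifts} of the flow are
\[
f_p:=u+\epsilon\nabla\log p,\qquad r_p:=u-\epsilon\nabla\log p .
\]
In terms of the reverse drift, \eqref{eq:continuity} is the reverse Fokker--Planck equation $\partial_tp+\nabla\cdot(p\,r_p)+\epsilon\Delta p=0$.

Let $\mathcal F$ be a possibly random map of $\R^d$, and let $\K\rho$ be the law of $\mathcal F(X)$ for $X\sim\rho$. The stochastic interpolant~\cite{ABV} attached to $\rho$ is
\[
I_t=\alpha_tX+\beta_t\mathcal F(X)+\gamma_tz,\qquad X\sim\rho,
\]
where $z$ is an independent standard Gaussian and $(\alpha_t,\beta_t,\gamma_t)$ runs from $(1,0,0)$ to $(0,1,0)$. Its law $\rho_t$ runs from $\rho$ to $\K\rho$. Differentiating $\E[\psi(I_t)]$ for a test function $\psi$ shows that $\rho_t$ solves~\eqref{eq:continuity} with velocity $b_\rho(t,x):=\E[\dot I_t\mid I_t=x]$. With the score $s_\rho:=\nabla\log\rho_t$, its drifts are $f_\rho=b_\rho+\epsilon s_\rho$ and $r_\rho=b_\rho-\epsilon s_\rho$.

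\paragraph{Notation}
For a flow $p$ and a vector field $g$, we set $\|g\|_p^2:=\int_0^1\!\int|g|^2p_t\,\dd x\,\dd t$. A norm without subscript refers to the interpolant $(\pi_t)$ of the true distribution. It is written $\|\cdot\|_{\pi_{[0,1]}}$ in~\cite{MHVB}.

\subsection{Problem Setup}\label{sec:setup}

Given $\pi^{(k)}$, the scheme computes estimates $\hat b^{(k)},\hat s^{(k)}$ of $b_{\pi^{(k)}},s_{\pi^{(k)}}$, with error
\[
\delta^{(k)}:=\max\big(\|b_{\pi^{(k)}}-\hat b^{(k)}\|,\ \|s_{\pi^{(k)}}-\hat s^{(k)}\|\big).
\]
It then runs the reverse diffusion with drift $\hat r^{(k)}:=\hat b^{(k)}-\epsilon\hat s^{(k)}$, started from $\mu=\K\pi$. In terms of densities,
\begin{equation}\label{eq:sampler}
\partial_tq+\nabla\cdot(q\,\hat r^{(k)})+\epsilon\Delta q=0,\qquad q_1=\mu,\qquad \pi^{(k+1)}:=q_0 .
\end{equation}
Thus $q$ has velocity $\hat r^{(k)}+\epsilon\nabla\log q$, and its reverse drift is exactly $\hat r^{(k)}$.

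\paragraph{Regularity}
The analysis in~\cite{MHVB} works with continuous fields measured in $\|\cdot\|$, and differentiates the densities and their logarithms freely. We make this convention explicit: the interpolants of $\pi$ and $\pi^{(k)}$ and the solutions of~\eqref{eq:sampler} are flows, and their reverse drifts are integrable against $\pi_t\,\dd x\,\dd t$, as is any field of finite norm. We assume neither Novikov's condition nor the vanishing of boundary terms.

\section{Theoretical Analysis}

We first present the identity and then the convergence theorem. Complete proofs of both are in Appendix~\ref{app:proofs}.

\subsection{Entropy Balance}\label{sec:balance}

Take two flows $p,q$ with velocities $u,v$, and let $h=p/q$. Leaving boundary terms aside for the moment, we integrate by parts and use $4\,a\cdot c=|a+c|^2-|a-c|^2$:
\begin{align*}
\frac{\dd}{\dd t}\KL{p_t}{q_t}
&=\int\big(h\,\nabla\cdot(qv)-\log h\;\nabla\cdot(pu)\big)\,\dd x
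=\int (u-v)\cdot\nabla\log h\;p\,\dd x\\
&=\frac1{4\epsilon}\int\big(|f_p-f_q|^2-|r_p-r_q|^2\big)\,p\,\dd x .
\end{align*}
Integrating in time gives the following statement. Appendix~\ref{app:balance} carries out the same computation with cutoffs, which justifies dropping the boundary terms.

\begin{lemma}[Entropy balance]\label{lem:balance}
Let $p,q$ be flows whose reverse drifts are integrable against $p_t\,\dd x\,\dd t$. Then, in $[0,\infty]$,
\begin{equation}\label{eq:balance}
\KL{p_0}{q_0}+\frac1{4\epsilon}\|f_p-f_q\|_p^2=\KL{p_1}{q_1}+\frac1{4\epsilon}\|r_p-r_q\|_p^2 .
\end{equation}
\end{lemma}

\subsection{Contraction in KL Divergence}

Each of the two hypotheses of~\cite{MHVB} controls one term of~\eqref{eq:balance}.

\paragraph{Stability of the forward drift}
The first bounds the forward term from above. We need it only at the true distribution $\pi$.

\begin{assumption}[Lipschitz stability in KL]\label{ass:lip}
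There is $L=L_\epsilon\ge0$ such that $\|f_\pi-f_\rho\|^2\le L\epsilon\,\KL{\pi}{\rho}$ for every $\rho$.
\end{assumption}

\paragraph{Condition number}
The second bounds the final divergence from below. As in~\cite{MHVB}, all iterates $\pi^{(k)}$, $k\ge0$, lie in a regularized model class $\mathcal S_\lambda$ on which $\KL{\pi}{\cdot}$ is finite. The condition number $\chi$ is the least constant $\chi\ge1$ such that
\begin{equation}\label{eq:chi}
\KL{\pi}{\rho}\le\chi\,\KL{\mu}{\K\rho}\qquad\text{for all }\rho\in\mathcal S_\lambda .
\end{equation}
Nothing else about the class or the estimators will be used.

\paragraph{KL contraction}
We can now state the theorem of~\cite{MHVB}, with an explicit constant.

\begin{theorem}[Contraction in KL]\label{thm:main}
Let $\epsilon>0$. Suppose that Assumption~\ref{ass:lip} holds, that $L\chi<4$, and that $\delta^{(k)}\le\delta$ for all $k$. Put $\eta:=1+L/4-\chi^{-1}\in[0,1)$. Then, for every $k\ge0$,
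\begin{equation}\label{eq:main}
\KL{\pi}{\pi^{(k)}}\le2\eta^k\,\KL{\pi}{\pi^{(0)}}+\frac{(1+\epsilon)^2}{2\epsilon}\,\frac{\delta^2}{(1-\sqrt\eta)^2}.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:main}, amounts to the chain
\[
\sqrt{\KL{\pi}{\pi^{(k+1)}}}
\le\frac{\|r_\pi-\hat r^{(k)}\|}{2\sqrt\epsilon}
\le\frac{\|r_\pi-r_{\pi^{(k)}}\|+(1+\epsilon)\delta}{2\sqrt\epsilon}
\le\sqrt{\eta\,\KL{\pi}{\pi^{(k)}}}+\frac{(1+\epsilon)\delta}{2\sqrt\epsilon},
\]
whose outer inequalities both come from~\eqref{eq:balance}. This also explains the rate: the three summands of $\eta$ are the contributions of the initial divergence, the forward term and the final divergence.

\begin{remark}[Dependence on $\epsilon$]
In~\cite{MHVB}, the factor in front of $\delta^2/(1-\sqrt\eta)^2$ is $O(\epsilon^{-3})$. That notation refers to bounded $\epsilon$, since the constants in its proof grow as $\epsilon\to\infty$. On any range $0<\epsilon\le\epsilon_0$ our factor is $O(\epsilon^{-1})$, so~\eqref{eq:main} implies the original bound.
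\end{remark}

\paragraph{Fokker--Planck channels}
The proof uses the interpolant only as a flow from $\rho$ to $\K\rho$. If the channel is the time-one map of $\dd X_t=f(t,X_t)\,\dd t+\sqrt{2\epsilon}\,\dd W_t$, one may use the marginals of this diffusion instead. Then $f_\rho=f$ for all $\rho$, so $L=0$, and we recover the rate $1-\chi^{-1}$ obtained for such channels in~\cite{MHVB}.

\section{Case Study: The Error Floor under Gaussian Noise}

To test the error term in~\eqref{eq:main}, we add a bias to the Gaussian example of~\cite{MHVB}. Let $d=1$, $\pi=\mathcal N(0,2\epsilon)$ and $\mathcal F(x)=x+\sqrt{2\epsilon}\,\xi$, with $\xi$ standard Gaussian. The schedule $(1-\sqrt t,\sqrt t,0)$ gives $I_t=X+\sqrt{2\epsilon t}\,\xi$. For every $\rho$,
\[
b_\rho(t,x)=\sqrt{\epsilon/(2t)}\;\E[\xi\mid I_t=x]=-\epsilon s_\rho(t,x),
\]
so $f_\rho=0$ and $L=0$. Take $\mathcal S_\lambda=\{\mathcal N(m,2\epsilon):m\in\R\}$. The two divergences in~\eqref{eq:chi} are $m^2/(4\epsilon)$ and $m^2/(8\epsilon)$. Hence $\chi=2$ and $\eta=1/2$, whatever the value of $\epsilon$. The next result is proved in Appendix~\ref{app:sharp}.

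\begin{proposition}[Exact error floor]\label{prop:sharp}
In this setting, let $\pi^{(0)}\in\mathcal S_\lambda$, $\hat b^{(k)}=b_{\pi^{(k)}}-\delta$ and $\hat s^{(k)}=s_{\pi^{(k)}}+\delta$. Then $\pi^{(k)}\in\mathcal S_\lambda$ and $\delta^{(k)}=\delta$ for all $k$, and
\[
\lim_{k\to\infty}\KL{\pi}{\pi^{(k)}}=(\log2)^2\,\frac{(1+\epsilon)^2}{\epsilon}\,\delta^2 .
\]
\end{proposition}

Consequently, among bounds valid for all channels and all estimators with error at most $\delta$, the factor $(1+\epsilon)^2/(2\epsilon)$ can be improved by at most an absolute constant.

\section{Conclusion}

We derived the KL contraction of SCSI from one identity, which describes both the training step and the sampling step. Adding the learning error at the level of the reverse drift removes all cross terms and gives the optimal dependence on the diffusion coefficient. The limitations of the original theorem remain: time is continuous, errors are measured along the true interpolant, and the ODE case $\epsilon=0$ is excluded. Proposition~\ref{prop:sharp} shows that a bound uniform as $\epsilon\to0$ would require further assumptions.

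\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $D_k:=\KL{\pi}{\pi^{(k)}}$. Fix $k$ and let $\rho=\pi^{(k)}$.

Apply Lemma~\ref{lem:balance} to the interpolants of $\pi$ and $\rho$, which end at $\mu$ and $\K\rho$. By Assumption~\ref{ass:lip} the left side of~\eqref{eq:balance} is at most $(1+L/4)D_k$, so all four terms are finite. With~\eqref{eq:chi}, we get
\begin{equation}\label{eq:train}
\frac1{4\epsilon}\|r_\pi-r_\rho\|^2=D_k+\frac1{4\epsilon}\|f_\pi-f_\rho\|^2-\KL{\mu}{\K\rho}\le\eta D_k .
\end{equation}
Apply the lemma again, to the interpolant of $\pi$ and the flow~\eqref{eq:sampler}. Both end at $\mu$, so the final divergence vanishes. Dropping the nonnegative forward term gives
\begin{equation}\label{eq:sample}
D_{k+1}\le\frac1{4\epsilon}\|r_\pi-\hat r^{(k)}\|^2 .
\end{equation}
Since $\|r_\rho-\hat r^{(k)}\|\le\|b_\rho-\hat b^{(k)}\|+\epsilon\|s_\rho-\hat s^{(k)}\|\le(1+\epsilon)\delta$, the triangle inequality combines~\eqref{eq:train} and~\eqref{eq:sample} into
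\[
\sqrt{D_{k+1}}\le\sqrt\eta\,\sqrt{D_k}+\frac{(1+\epsilon)\delta}{2\sqrt\epsilon},
\qquad\text{whence}\qquad
\sqrt{D_k}\le\eta^{k/2}\sqrt{D_0}+\frac{(1+\epsilon)\delta}{2\sqrt\epsilon\,(1-\sqrt\eta)} .
\]
Squaring and using $(a+c)^2\le2a^2+2c^2$ gives~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

If boundary terms may be discarded, as they are in~\cite{MHVB}, the computation of Section~\ref{sec:balance} is already the proof. Here we justify it by truncating the logarithm and localizing in space.

\begin{proof}
Let $w:(0,\infty)\to[0,1]$ be continuous with compact support, and define $\phi$ by $\phi(0)=0$ and $\phi'(a)=\int_1^aw(c)\,\dd c/c$. Put $h=p/q$ and $H=q\,\phi(h)$. The partial derivatives of $H$ in $p$ and $q$ are
\[
A=\phi'(h),\qquad B=\phi(h)-h\phi'(h)=-\int_0^hw(c)\,\dd c .
\]
Both are bounded. So $H$ extends to a Lipschitz function of $(p,q)\in[0,\infty)^2$, the curve $t\mapsto H_t$ is $L^1$-continuous on $[0,1]$, and $|H|+|A|p+|B|q\le C_w\,p$.

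On $(0,1)\times\R^d$ we have $p\nabla A=-q\nabla B=w(h)\,p\,\nabla\log h$. The two continuity equations and the product rule therefore give
\begin{equation}\label{eq:local}
\partial_tH+\nabla\cdot(Apu+Bqv)=w(h)\,p\,(u-v)\cdot\nabla\log h=\frac{w(h)\,p}{4\epsilon}\big(|f_p-f_q|^2-|r_p-r_q|^2\big).
\end{equation}
Take a smooth, compactly supported, radially nonincreasing $\zeta$ with $\zeta(0)=1$, and let $\zeta_R=\zeta(\cdot/R)$ for $R\ge1$. Since $Apu+Bqv=Ap\,r_p+Bq\,r_q+\epsilon\nabla H$,
\[
\Big|\int(Apu+Bqv)\cdot\nabla\zeta_R\Big|
=\Big|\int(Ap\,r_p+Bq\,r_q)\cdot\nabla\zeta_R-\epsilon\int H\Delta\zeta_R\Big|
\le\frac{C}{R}\int(1+|r_p|+|r_q|)\,p,
\]
with $C$ independent of $t$ and $R$. By hypothesis, the time integral of this bound is $O(1/R)$.

Integrate~\eqref{eq:local} against $\zeta_R$ over $[\tau,1-\tau]\times\R^d$, and place the two squares on opposite sides. Let $\tau\downarrow0$ and then $R\uparrow\infty$. The squares converge monotonically, and we obtain
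\[
\int H_0+\frac1{4\epsilon}\iint w(h)\,|f_p-f_q|^2p=\int H_1+\frac1{4\epsilon}\iint w(h)\,|r_p-r_q|^2p .
\]
As $\int q_0=\int q_1=1$, we may replace $H$ here by $H-\phi(1)q=q\int_1^h\phi'$. This function is nonnegative. As $w\uparrow1$, it increases to $p\log(p/q)-p+q$, understood as $+\infty$ where $q=0<p$, and the integral of this limit is $\KL{p}{q}$. Monotone convergence in all four terms gives~\eqref{eq:balance}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
A constant field $\pm\delta$ has norm $\delta$, so $\delta^{(k)}=\delta$. Let $c=(1+\epsilon)\delta$, and suppose that $\pi^{(k)}=\mathcal N(m_k,2\epsilon)$. Its interpolant has law $\mathcal N(m_k,2\epsilon(1+t))$, and so
\[
\hat r^{(k)}(t,x)=\frac{x-m_k}{1+t}-c .
\]
This drift is affine, so the solution of~\eqref{eq:sampler} is $q_t=\mathcal N(a_t,V_t)$, where
\[
\dot a_t=\frac{a_t-m_k}{1+t}-c,\quad a_1=0,\qquad \dot V_t=\frac{2V_t}{1+t}-2\epsilon,\quad V_1=4\epsilon .
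\]
These equations give $V_t=2\epsilon(1+t)$ and $a_t=m_k+(1+t)\big(c\log\frac2{1+t}-\frac{m_k}2\big)$. Hence $\pi^{(k+1)}=\mathcal N(m_{k+1},2\epsilon)$ with $m_{k+1}=m_k/2+c\log2$. It follows that $m_k\to2c\log2$, and $\KL{\pi}{\pi^{(k)}}=m_k^2/(4\epsilon)\to(c\log2)^2/\epsilon$.
\end{proof}

\end{document}
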